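\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The expected number of winners of anonymous, neutral and Maskin monotonic social decision rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A social decision rule (SDR) selects a nonempty set of winners among $m$ alternatives from the rankings of $n$ voters. It can be implemented in Nash equilibrium only if it is Maskin monotonic. We ask how few winners an anonymous, neutral and Maskin monotonic SDR can have on average when the rankings are independent and uniform. We prove that for $n\geq 5^{m}$ every such rule selects on average at least $cm$ alternatives, where $c>0$ is an absolute constant. In large electorates, these rules therefore shorten the list of alternatives by at most a constant factor. We also prove that for fixed $n\geq2$ the least expected number of winners tends to exactly $n$ as $m$ tends to infinity.
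\end{abstract}

Social decision rule - Maskin monotonicity - Condorcet-consistency - Impartial culture - Local lemma

\section{Introduction}

Maskin monotonicity (MM) asks that a winner remain a winner as long as no other alternative overtakes it in any voter's ranking. It is necessary for Nash implementation \citep{Maskin1999}. By the theorem of \citet{MS1977}, a single-valued rule onto three or more alternatives satisfies it on all profiles only if it is dictatorial. Two ways around this impossibility have received much attention.

On the one hand, one may restrict the profiles. On the profiles that admit a Condorcet winner, \citet{YMNA2021} characterize the Condorcet-consistent social decision rules (SDRs) by MM together with axioms on what happens when two alternatives are shifted to the top. They also show that, with three voters or at least five, no Condorcet-consistent SDR satisfies MM on all profiles; see also \citet{Amoros2009} and \citet{HP2015}.

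On the other hand, one may keep all profiles and accept more winners. Every SDR is contained in a smallest SDR satisfying MM, its minimal monotonic extension \citep{Sen1995,ES2005}. This is useful only if the winning sets stay small, and familiar examples are discouraging. The proportional veto core of \citet{Moulin1981} is the smallest nonempty core generated by an anonymous veto function. Yet \citet[Proposition 7]{IK2020} show that it contains half of the alternatives on average in large random electorates. Their result concerns one rule. It leaves room for another rule that treats voters and alternatives equally, satisfies MM and selects two or three alternatives on average. We know of no earlier lower bound growing with the number of alternatives that covers all such rules.\footnote{The quantitative Gibbard--Satterthwaite theorems of \citet{FKKN2011} and \citet{MR2015} use the same random model. They bound the manipulability of single-valued rules.}

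We show that in large electorates this second route gains at most a constant factor over selecting everything. Let $n$ voters rank $m$ alternatives independently and uniformly at random. Theorem \ref{thm:main} states that, for $n\geq5^{m}$, every anonymous and neutral SDR satisfying MM selects on average at least $cm$ alternatives, where $c>0$ is an absolute constant. The same bound holds for every SDR that satisfies MM and contains an anonymous and neutral rule, such as the Copeland, maximin or Borda rule.

The proof starts from a rule under which each alternative wins with a small constant probability, and finds a profile at which all of them lose. A union bound, or the local lemma of \citet{EL1975}, would need a probability of order $1/m$. We use two ingredients instead. The first is a new way of drawing profiles, with one independent variable for each pair of alternatives, in which the lower contour sets of each single alternative still look typical. The second is a local lemma for symmetric events whose threshold does not depend on $m$. Its proof adapts the loop expansion of \citet{CC2006}.

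We then solve the opposite limit exactly. Theorem \ref{thm:fixed} states that, for fixed $n\geq 2$ and $m\to\infty$, the least expected number of winners tends to $n$. Thus one simple rule, which selects the alternatives ranked first by at least $n/m$ voters, is asymptotically optimal in this limit and optimal up to a constant factor in the other. Two questions remain open. Our constant $c$ is very small, and we conjecture, but do not prove, that the best constant as $n\to\infty$ is $1/2$. We also do not treat the values of $(n,m)$ between the two regimes.

Section 2 gives the definitions. Section 3 develops the two ingredients and proves the linear bound. Section 4 shows that each hypothesis is needed, and Section 5 treats fixed electorates.

\section{Notations and definitions}

There are $n\geq2$ voters, forming the set $N=\{1,\dots,n\}$, and $m\geq3$ alternatives, forming the set $A$. We write $L$ for the set of linear orders on $A$. A profile is an element $R=(R_1,\dots,R_n)$ of $L^N$, and an SDR is a map $C:L^N\to2^A\setminus\{\emptyset\}$.\footnote{\citet{YMNA2021} allow weak orders. The axioms below survive restriction to $L^N$, so our lower bounds apply to rules on weak orders as well.} We use the following notation:
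\begin{itemize}
\item $\ell(x,R_i)$ is the set of alternatives that $R_i$ ranks strictly below $x$;
\item $\mathcal S_x$ and $\mathcal S_{xy}$ are the families of all subsets of $A\setminus\{x\}$ and of $A\setminus\{x,y\}$;
\item a \emph{relabeling} is a permutation of $A$; it acts in the natural way on profiles, on sets and on vectors indexed by sets.
\end{itemize}

\begin{definition}
An SDR $C$ satisfies
\begin{enumerate}
\item anonymity (AN) if permuting the voters never changes $C(R)$;
\item neutrality (NE) if $C(gR)=gC(R)$ for every profile $R$ and relabeling $g$;
\item Maskin monotonicity (MM) if $x\in C(Q)$ whenever $x\in C(R)$ and $\ell(x,R_i)\subseteq\ell(x,Q_i)$ for all $i\in N$.
\end{enumerate}
\end{definition}

A random profile is always uniform on $L^N$ (impartial culture).

\begin{definition}
The size of an SDR $C$ is $\E|C(R)|$ for a random profile $R$. The least size of an SDR satisfying AN, NE and MM is denoted by $s(n,m)$.
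\end{definition}

\begin{remark}\label{rem:quota}
The quota rule selects the alternatives ranked first by at least $n/m$ voters. It is an SDR by the pigeonhole principle, and it satisfies AN, NE and MM. It never selects more than $n$ alternatives. For fixed $m$, its size tends to $m/2$ as $n\to\infty$ by the central limit theorem.
\end{remark}

\begin{definition}
The view of $x$ in $R$ is the vector $\mu_x^R\in\mathbb R^{\mathcal S_x}$ given by
\[
\mu_x^R(S)=\#\{i\in N:\ell(x,R_i)=S\}.
\]
For $\mu,\mu'\in\mathbb R^{\mathcal S_x}$ with the same sum of coordinates, we write $\mu\preceq\mu'$ if $\sum_{S\in\mathcal U}\mu(S)\leq\sum_{S\in\mathcal U}\mu'(S)$ for every family $\mathcal U\subseteq\mathcal S_x$ closed under taking supersets.
\end{definition}

In a random profile, $\ell(x,R_i)$ equals $S$ with probability
\begin{equation}\label{eq:pi}
\pi_x(S)=\frac{|S|!\,(m-1-|S|)!}{m!}=\int_0^1t^{|S|}(1-t)^{m-1-|S|}\,dt .
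\end{equation}
Let $w_x\in\mathbb R^{\mathcal S_x}$ equal $1$ at $A\setminus\{x\}$, $-1$ at $\emptyset$ and $0$ elsewhere. A family closed under supersets that is neither empty nor all of $\mathcal S_x$ contains $A\setminus\{x\}$ and not $\emptyset$. Hence, for vectors with the same sum,
\begin{equation}\label{eq:dom}
\|\mu-\mu'\|_1\leq k\quad\Longrightarrow\quad\mu\preceq\mu'+kw_x .
\end{equation}

\section{Consequences of the axioms and lower bound}

Throughout this section, $C$ is an SDR satisfying AN, NE and MM.

\subsection{Views and flows}

We first show that the fate of an alternative depends only on its view. We then describe views that can occur together.

\begin{proposition}\label{prop:view}
If $x\in C(R)$ and $\mu_x^R\preceq\mu_x^Q$, then $x\in C(Q)$.
\end{proposition}

\begin{proof}
Join voter $i$ of $R$ to voter $j$ of $Q$ when $\ell(x,R_i)\subseteq\ell(x,Q_j)$. For $I\subseteq N$, let $\mathcal U$ consist of the sets in $\mathcal S_x$ that contain $\ell(x,R_i)$ for some $i\in I$. The number of neighbors of $I$ is $\sum_{S\in\mathcal U}\mu_x^Q(S)\geq\sum_{S\in\mathcal U}\mu_x^R(S)\geq|I|$. Hall's theorem gives a perfect matching, and the claim follows from AN and MM.
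\end{proof}

We may therefore speak of the \emph{winning views} of $x$. By NE, a relabeling $g$ maps the winning views of $x$ onto those of $gx$.

Next we use the representation of rankings by flows, familiar from random utility theory \citep{Fiorini2004}. Consider the directed graph on $2^A$ with an arc from $S$ to $S\cup\{x\}$ whenever $x\notin S$. A family $(\mu_x)_{x\in A}$ with $\mu_x\in\mathbb R^{\mathcal S_x}$ puts the number $\mu_x(S)$ on this arc. It is a \emph{flow of value $k$} if the total leaving $\emptyset$ is $k$ and inflow equals outflow at every set other than $\emptyset$ and $A$. Negative entries are allowed. A path from $\emptyset$ to $A$ is a ranking read from the bottom up. Thus the views in a profile form a flow of value $n$, and $(\pi_x)$ is a flow of value $1$.

For $y\neq x$ and $z\in\mathbb R^{\mathcal S_{xy}}$, define $D_yz\in\mathbb R^{\mathcal S_x}$ by
\[
(D_yz)(S\cup\{y\})=z(S),\qquad(D_yz)(S)=-z(S)\qquad(S\in\mathcal S_{xy}).
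\]
This is the change in the view of $x$ when, for each $S$, $z(S)$ voters with $\ell(x,R_i)=S$ move $x$ one place up, past $y$.

\begin{proposition}\label{prop:flow}
\begin{enumerate}
\item For every nonnegative flow $(\mu_x)$ of value $n$ there is a profile $R$ with $\|\mu_x^R-\mu_x\|_\infty\leq1$ for all $x$.
\item If $z_{xy}\in\mathbb R^{\mathcal S_{xy}}$ and $z_{yx}=-z_{xy}$ for all $x\neq y$, then the vectors $Y_x=\sum_{y\neq x}D_yz_{xy}$ form a flow of value $0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By the integrality theorem for network flows, each entry of $(\mu_x)$ can be rounded up or down so as to give an integer flow of value $n$. This flow is nonnegative and the graph is acyclic, so it is a sum of $n$ paths from $\emptyset$ to $A$. These paths form $R$.

For the second claim, fix $\{x,y\}$ and $S\in\mathcal S_{xy}$. The entries $z_{xy}(S)$ and $z_{yx}(S)$ together contribute $z_{xy}(S)$ times the difference of the paths $S\to S\cup\{y\}\to S\cup\{x,y\}$ and $S\to S\cup\{x\}\to S\cup\{x,y\}$. This is a flow of value $0$.
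\end{proof}

Let $W_x$ be the set of $Y\in\mathbb R^{\mathcal S_x}$ such that $n\pi_x+\sqrt n\,Y$ has a negative coordinate or is within $\|\cdot\|_\infty$-distance $1$ of a winning view of $x$. It is a Borel set, and $gW_x=W_{gx}$ for every relabeling $g$.

\begin{remark}\label{rem:cover}
For every flow $(Y_x)$ of value $0$, there is an $x$ with $Y_x\in W_x$. Otherwise $(n\pi_x+\sqrt n\,Y_x)$ would be a nonnegative flow of value $n$, and Proposition \ref{prop:flow} would give a profile with no winner.
\end{remark}

\subsection{Gaussian views}

Let $\gamma_x$ be the law of the centered Gaussian vector $Y\in\mathbb R^{\mathcal S_x}$ such that $\Var\langle f,Y\rangle=\Var_{\pi_x}f$ for all $f\in\mathbb R^{\mathcal S_x}$. By NE, the number $\omega=\gamma_x(W_x)$ does not depend on $x$.

We use the following theorem of \citet[Theorem 1.1]{Zhai2018}. Let $X$ be $n^{-1/2}$ times a sum of $n$ independent, identically distributed, centered vectors of $\mathbb R^d$, each of Euclidean norm at most $r$. Then $X$ can be coupled with a centered Gaussian vector $Y$ of the same covariance so that $(\E\|X-Y\|_2^2)^{1/2}\leq5r\sqrt d\,(1+\ln n)/\sqrt n$.

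\begin{proposition}\label{prop:clt}
There is a sequence $\varepsilon_m\to0$, independent of $n$ and $C$, such that $\omega\leq\Prob(x\in C(R))+\varepsilon_m$ whenever $n\geq5^m$.
\end{proposition}

\begin{proof}
We drop the index $x$. Every $o(1)$ below refers to $m\to\infty$ and is uniform in $n\geq5^m$ and $C$.

Put $X=(\mu^R-n\pi)/\sqrt n$. Zhai's theorem with $d=2^{m-1}$ and $r=\sqrt2$ couples $X$ with $Y\sim\gamma$ so that $\E\|X-Y\|_1\leq4\cdot2^m(1+\ln n)/\sqrt n$. This bound is exponentially small in $m$. Hence, with probability $1-o(1)$,
\begin{equation}\label{eq:close}
\sqrt n\,\|X-Y\|_1+2^{m-1}\leq\sqrt n/m .
\end{equation}
Let $W'$ be the set of vectors $Y'$ for which $n\pi+\sqrt n\,Y'$ is within $\|\cdot\|_\infty$-distance $1$ of a winning view. Suppose that \eqref{eq:close} holds and that $Y-w/m\in W'$. Then some winning view $\mu$ satisfies
\[
\|\mu-(\mu^R-\sqrt n\,w/m)\|_1\leq\sqrt n/m .
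\]
By \eqref{eq:dom} we have $\mu\preceq\mu^R$, so $x\in C(R)$ by Proposition \ref{prop:view}. Therefore
\[
\Prob(Y-w/m\in W')\leq\Prob(x\in C(R))+o(1).
\]

Since $\pi(\emptyset)=\pi(A\setminus\{x\})=1/m$, we have $\langle f,w\rangle^2\leq2m\Var_\pi f$ for all $f$. In coordinates where $Y$ is a standard Gaussian vector, $w/m$ thus has length at most $\sqrt{2/m}$. So the laws of $Y$ and $Y-w/m$ are at total variation distance $o(1)$, and $\gamma(W')\leq\Prob(x\in C(R))+o(1)$.

Finally, $\Var Y(S)\leq\pi(S)$ and $\pi(S)\geq1/(m2^{m-1})$. Hence $n\pi+\sqrt n\,Y$ has a negative coordinate with probability at most $\sum_Se^{-n\pi(S)/2}=o(1)$.
\end{proof}

We now write a Gaussian view as a sum of exchanges with the other alternatives. These exchanges are independent apart from a common drift. Let $\beta$ be a standard Brownian bridge on $[0,1]$, and put
\[
\theta(S)=\int_0^1\beta(t)\,t^{|S|}(1-t)^{m-2-|S|}\,dt,\qquad H=\int_0^1\frac{\beta(t)^2}{t(1-t)}\,dt .
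\]
As $\theta(S)$ depends only on $|S|$, we can regard $\theta$ as an element of every $\mathbb R^{\mathcal S_{xy}}$. The variable $H$ is the limiting statistic of \citet{AD1952}. It has mean $1$, and its law does not depend on $m$.

\begin{proposition}\label{prop:dec}
There are positive semidefinite quadratic forms $q$ on the spaces $\mathbb R^{\mathcal S_{xy}}$, preserved by all relabelings, with the following properties.
\begin{enumerate}
\item Let the $\xi_y$, $y\neq x$, be centered Gaussian vectors with $\Var\langle h,\xi_y\rangle=q(h)$, independent of each other and of $\beta$. Then $\sum_{y\neq x}D_y(\theta+\xi_y)$ has law $\gamma_x$.
\item Almost surely, $\langle h,\theta\rangle^2\leq H\,q(h)$ for all $h$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\E_t$ and $\Var_t$ refer to a random set $S$ that contains each element of the ground set independently with probability $t\in(0,1)$. The functions
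\[
\chi_U(S)=\prod_{v\in U}\frac{\mathbf 1_{v\in S}-t}{\sqrt{t(1-t)}}
\]
form an orthonormal basis for this law. Write $\widehat h_t(U)=\E_t[h\chi_U]$ and define
\[
q(h)=\int_0^1t(1-t)\sum_{U\in\mathcal S_{xy}}\frac{\widehat h_t(U)^2}{|U|+1}\,dt .
\]
The term $U=\emptyset$ gives $q(h)\geq\int_0^1t(1-t)(\E_th)^2dt$. Since $\langle h,\theta\rangle=\int_0^1\beta(t)\,\E_th\,dt$, the second claim follows from the Cauchy--Schwarz inequality.

For the first claim, take $f\in\mathbb R^{\mathcal S_x}$. Put $\partial_yf(S)=f(S\cup\{y\})-f(S)$ for $S\in\mathcal S_{xy}$, so that $\langle f,D_yz\rangle=\langle\partial_yf,z\rangle$. Put $F(t)=\E_tf$, and let $\tau$ be uniform on $[0,1]$. By \eqref{eq:pi},
\begin{equation}\label{eq:var}
\Var_{\pi_x}f=\Var F(\tau)+\int_0^1\Var_tf\,dt .
\end{equation}
We have $F(\tau)=F(0)+\int_0^1F'(t)\mathbf 1_{t<\tau}\,dt$. The processes $\mathbf 1_{t<\tau}$ and $\beta(t)$ have the same covariance $\min(t,t')-tt'$, and $F'(t)=\sum_y\E_t\partial_yf$. Hence
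\[
\Var F(\tau)=\Var\int_0^1F'(t)\beta(t)\,dt=\Var\sum_y\langle\partial_yf,\theta\rangle .
\]
Moreover $\Var_tf=\sum_{U\neq\emptyset}\widehat f_t(U)^2$, and $\widehat f_t(U\cup\{y\})=\sqrt{t(1-t)}\,\widehat{(\partial_yf)}_t(U)$ for $U\in\mathcal S_{xy}$. Sharing each term $\widehat f_t(U)^2$ equally among the elements of $U$ gives
\[
\int_0^1\Var_tf\,dt=\sum_yq(\partial_yf).
\]
So \eqref{eq:var} is the variance of $\langle f,\sum_yD_y(\theta+\xi_y)\rangle$, and the two centered Gaussian laws coincide.
\end{proof}

\subsection{A local lemma for symmetric events}

The next result does not involve voting. Partition $A$ into two classes, and let $\Gamma$ be the group of all relabelings that preserve each class. Attach a probability space $\Omega_e$ to each unordered pair $e\subseteq A$, and let $(X_e)$ be the independent coordinates of the product space. Suppose that $\Gamma$ acts on the product through measure-preserving bijections $\Omega_e\to\Omega_{ge}$. We call a family of events $(B_x)_{x\in A}$ \emph{symmetric} if $B_x$ depends only on the $X_e$ with $x\in e$, and $gB_x=B_{gx}$ for all $g\in\Gamma$.

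We write $\|\cdot\|$ for the $L^2$ norm. We use the following case of the inequality of \citet{Finner1992}: if each $X_e$ enters at most two of the functions $f_1,\dots,f_k$, then $\E\prod_j|f_j|\leq\prod_j\|f_j\|$. It also ensures that the products below are integrable.

\begin{proposition}\label{prop:lll}
Assume that $m\geq30$ and that each class has at least $2m/5$ elements. If $(B_x)$ is symmetric and $\Prob(B_x)\leq10^{-4}$ for all $x$, then with positive probability no $B_x$ occurs.
\end{proposition}

\begin{proof}
Put $\eta=10^{-2}$, $\rho=4\eta^2$ and $T_x=1-\mathbf 1_{B_x}$. Then $\|\mathbf 1_{B_x}\|\leq\eta$, and we must show that $\E\prod_xT_x>0$. We approximate each $T_x$ by a product of functions of one variable, chosen so that the error has no terms of order zero or one.

\medskip
\textbf{Step 1: a fixed point.} Let $\mathcal K$ be the set of families $(a_{xy})$, indexed by ordered pairs of distinct alternatives, such that $a_{xy}\in L^2(\Omega_{\{x,y\}})$,
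\[
\E a_{xy}=1,\qquad\|a_{xy}-1\|^2\leq\rho/m,
\]
and every $g\in\Gamma$ carries $a_{xy}$ to $a_{gx,gy}$. This set is nonempty, convex and weakly compact. A product of at most $m$ of these functions on distinct pairs has squared norm at most $(1+\rho/m)^m\leq e^\rho$.

Given $a\in\mathcal K$, put
\[
k_{xy}=\E\Big[\mathbf 1_{B_x}\prod_{v\neq x,y}a_{vx}\,\Big|\,X_{\{x,y\}}\Big],\qquad a'_{xy}=\frac{1-k_{xy}}{1-\E k_{xy}} .
\]
Note that $|\E k_{xy}|\leq\eta e^{\rho/2}\leq2\eta$. We show that $a'\in\mathcal K$; only the bound on the norm needs proof.

Fix $x$, and let $O$ be one of the classes with $x$ removed, so that $|O|\geq m/3$. By symmetry, the centered functions $f_y=k_{xy}-\E k_{xy}$, $y\in O$, have a common norm $\alpha$. Put
\[
G=\sum_{y\in O}f_y\prod_{v\neq x,y}a_{vx}.
\]
Then $\E[\mathbf 1_{B_x}G]=\sum_{y\in O}\E[f_yk_{xy}]=|O|\alpha^2$. In the expansion of $\E G^2$, each diagonal term is at most $e^\rho\alpha^2$. The term of $y\neq y'$ is at most
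\[
e^\rho\,\big|\E[f_ya_{yx}]\,\E[f_{y'}a_{y'x}]\big|\leq e^\rho\alpha^2\rho/m,
\]
because $\E[f_ya_{yx}]=\E[f_y(a_{yx}-1)]$. Thus $\E G^2\leq e^\rho(1+\rho)|O|\alpha^2$. The Cauchy--Schwarz inequality now gives $|O|\alpha^2\leq e^\rho(1+\rho)\eta^2$, and so
\[
\|a'_{xy}-1\|^2\leq\frac{3e^\rho(1+\rho)\eta^2}{(1-2\eta)^2\,m}\leq\frac{\rho}{m}.
\]

The map $a\mapsto k_{xy}$ is continuous from the weak topology of $\mathcal K$ to the norm topology. Indeed, this is clear when $\mathbf 1_{B_x}$ is replaced by a finite sum of products of functions of one variable. Such sums approximate $\mathbf 1_{B_x}$ in $L^2$, and the resulting approximation of $k_{xy}$ is uniform on $\mathcal K$. By the Schauder--Tychonoff theorem there is an $a\in\mathcal K$ with $a'=a$. We fix it.\footnote{The equation $a'=a$ is the belief propagation equation. Expanding around one of its solutions, as in Step 4, is the idea of \citet{CC2006}. The estimates from symmetry in Steps 1 and 3 control the expansion uniformly in $m$.}

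\medskip
\textbf{Step 2: the remainders.} Put $\kappa_{xy}=\E[a_{xy}a_{yx}]$, which lies within $\rho/m$ of $1$, and define
\[
\lambda_x=\frac{\E\big[T_x\prod_{v\neq x}a_{vx}\big]}{\prod_{v\neq x}\kappa_{xv}},\qquad P_x=\prod_{v\neq x}a_{xv},\qquad r_x=\frac{T_x}{\lambda_x}-P_x .
\]
The numerator of $\lambda_x$ is within $\eta e^{\rho/2}$ of $1$, and the denominator lies in $[1-\rho,e^\rho]$. Hence $\lambda_x>0$ and $|1/\lambda_x-1|\leq1.1\eta$. Also $\|T_x-1\|\leq\eta$ and $\|P_x-1\|\leq\sqrt{e^\rho-1}\leq2.1\eta$. Therefore $\|r_x\|\leq5\eta$.

We claim that for every $y\neq x$,
\begin{equation}\label{eq:vanish}
\E\Big[r_x\prod_{v\neq x,y}a_{vx}\,\Big|\,X_{\{x,y\}}\Big]=0 .
\end{equation}
The left-hand side equals $(1-k_{xy})/\lambda_x-a_{xy}\prod_{v\neq x,y}\kappa_{xv}$. Since $a'=a$, it is a scalar multiple of $a_{xy}$. Its inner product with $a_{yx}$ is zero by the definition of $\lambda_x$. As $\kappa_{xy}\neq0$, the multiple is zero.

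\medskip
\textbf{Step 3: the remainders are spread out.} For $x\in I\subseteq A$, let
\[
r_x^I=\E\Big[r_x\prod_{v\notin I}a_{vx}\,\Big|\,(X_e)_{e\subseteq I}\Big].
\]
Split each $L^2(\Omega_{\{x,v\}})$ into the line spanned by $a_{vx}$ and its orthogonal complement. This gives an orthogonal decomposition $r_x=\sum_{J\subseteq A\setminus\{x\}}r_{x,J}$, where $r_{x,J}$ lies in the tensor product of the complements for $v\in J$ and of the lines for $v\notin J$. By \eqref{eq:vanish}, $r_{x,J}=0$ when $|J|\leq1$. Integrating against $a_{vx}$ removes the components with $v\in J$, so
\[
\|r_x^I\|^2=\prod_{v\notin I}\|a_{vx}\|^2\sum_{J\subseteq I\setminus\{x\}}\|r_{x,J}\|^2 .
\]
Let $g$ be uniform among the elements of $\Gamma$ that fix $x$. By symmetry, $\|r_{x,gJ}\|=\|r_{x,J}\|$. The last sum therefore equals $\sum_J\|r_{x,J}\|^2\,\Prob(gJ\subseteq I)$. If $|J|\geq2$, considering the images of two elements of $J$ gives
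\[
\Prob(gJ\subseteq I)\leq\Big(\frac{|I|}{2m/5-2}\Big)^2\leq\Big(\frac{3|I|}m\Big)^2 .
\]
Consequently
\begin{equation}\label{eq:spread}
\|r_x^I\|\leq15\,e^{\rho/2}\,\eta\,|I|/m .
\end{equation}

\textbf{Step 4: the expansion.} We have
\[
\E\prod_x\frac{T_x}{\lambda_x}=\sum_{I\subseteq A}Z_I,\qquad Z_I=\E\Big[\prod_{x\in I}r_x\prod_{x\notin I}P_x\Big].
\]
Integrating first over the pairs not contained in $I$ gives
\[
Z_I=\prod_{\{x,y\}\subseteq A\setminus I}\kappa_{xy}\;\cdot\;\E\prod_{x\in I}r_x^I .
\]
In particular $Z_\emptyset>0$. At most $m|I|$ pairs meet $I$, and $(1-\rho/m)^m\geq1-\rho$. So the product of the $\kappa_{xy}$ above is at most $(1-\rho)^{-|I|}Z_\emptyset$. By Finner's inequality and \eqref{eq:spread},
\[
|Z_I|\leq\big(16\eta|I|/m\big)^{|I|}Z_\emptyset\qquad(I\neq\emptyset).
\]
Since $\binom mk\leq(em/k)^k$ and $16e\eta<1/2$, we conclude that
\[
\sum_{I\neq\emptyset}|Z_I|\leq Z_\emptyset\sum_{k\geq1}(16e\eta)^k<Z_\emptyset .
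\]
Hence $\E\prod_xT_x>0$.
\end{proof}

\subsection{Large electorates: a linear lower bound}

One obstacle remains. In Proposition \ref{prop:dec}, all the exchanges of $x$ share the drift $\theta$, whereas Proposition \ref{prop:flow} requires $z_{yx}=-z_{xy}$. We reconcile the two by giving about half of the alternatives a drift $\theta$ and the others the drift $-\theta$. The pairs that join the two halves will carry the whole drift.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for all $m\geq3$ and $n\geq5^m$, every SDR $C$ satisfying AN, NE and MM has
\[
\E|C(R)|\geq cm
\]
under impartial culture. In particular, for every $m\geq3$,
\[
cm\leq\liminf_{n\to\infty}s(n,m)\leq\limsup_{n\to\infty}s(n,m)\leq m/2 .
\]
\end{theorem}

\begin{proof}
The upper bound is Remark \ref{rem:quota}. For the lower bound, let $b>0$ be the number that a standard normal variable exceeds with probability $1/4$, and put $p_0=\Prob(H\leq b^2)$. The function $\beta(t)/\sqrt{t(1-t)}$ is a centered Gaussian element of $L^2(0,1)$, and such an element falls in each ball around the origin with positive probability. So $p_0$ is a positive absolute constant. We prove that
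\begin{equation}\label{eq:goal}
\omega>10^{-4}p_0/5\qquad\text{whenever }m\geq50 .
\end{equation}

\textbf{Step 1: choice of the drift.} In the notation of Proposition \ref{prop:dec}, let $p(\theta)$ be the probability that $\sum_yD_y(\theta+\xi_y)\in W_x$ for a given value of $\theta$. It does not depend on $x$. Since $\beta$ and $-\beta$ have the same law, $\E[p(\theta)+p(-\theta)]=2\omega$. Conditioning on $H\leq b^2$, we find a value of $\theta$ such that
\[
p(\theta)+p(-\theta)\leq2\omega/p_0\qquad\text{and}\qquad\langle h,\theta\rangle^2\leq b^2q(h)\ \text{ for all }h .
\]
We fix this value. The form $q'(h)=q(h)-\langle h,\theta\rangle^2/b^2$ is positive semidefinite and preserved by relabelings. Let $\varphi_+$ and $\varphi_-$ be the normal densities with variance $1$ and means $b$ and $-b$. Comparing means and covariances, we see that $\pm\theta+\xi_y$ has the law of
\begin{equation}\label{eq:split}
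u\,\theta/b+\xi',
\end{equation}
where the scalar $u$ has density $\varphi_\pm$ and $\xi'$ is an independent centered Gaussian vector with covariance form $q'$.

\medskip
\textbf{Step 2: one variable for each pair.} Let $\sigma:A\to\{+,-\}$ be given. Independently for each pair $\{x,y\}$, draw $z_{xy}=u_{xy}\theta/b+\xi'_{xy}$ and put $z_{yx}=-z_{xy}$. Here $\xi'_{xy}$ is centered Gaussian with covariance form $q'$, and $u_{xy}$ is independent of it, with density
\[
2\min(\varphi_+,\varphi_-)\quad\text{if }\sigma_x=\sigma_y,\qquad\qquad2\max(\varphi_{\sigma_x}-\varphi_{\sigma_y},0)\quad\text{if }\sigma_x\neq\sigma_y .
\]
Both are probability densities, because $\int\min(\varphi_+,\varphi_-)=1/2$ by the choice of $b$. Since $\varphi_+(-u)=\varphi_-(u)$, the resulting law does not depend on which element of the pair is called $x$. Denote the joint law by $\Prob_\sigma$, and let
\[
B_x=\Big\{\sum_{y\neq x}D_yz_{xy}\in W_x\Big\}.
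\]
A relabeling $g$ acts by $(gz)_{gx,gy}(gS)=z_{xy}(S)$ and maps $B_x$ to $B_{gx}$. It preserves $\Prob_\sigma$ if it preserves $\sigma$. So $(B_x)$ is symmetric for the two classes defined by $\sigma$. By Proposition \ref{prop:flow} and Remark \ref{rem:cover}, at least one $B_x$ always occurs.

\medskip
\textbf{Step 3: choice of the classes.} Draw the signs $\sigma_x$ independently and uniformly. Given only $\sigma_x$, the vectors $z_{xy}$, $y\neq x$, are independent, and each $u_{xy}$ has density
\[
\min(\varphi_+,\varphi_-)+\max(\varphi_{\sigma_x}-\varphi_{-\sigma_x},0)=\varphi_{\sigma_x}.
\]
By \eqref{eq:split}, the probability of $B_x$ given $\sigma_x$ is therefore $p(\sigma_x\theta)$. It follows that the mean over $\sigma$ of $\frac1m\sum_x\Prob_\sigma(B_x)$ is at most $\omega/p_0$.

By Chebyshev's inequality, both classes have at least $2m/5$ elements with probability at least $1-25/m\geq1/2$. So some $\sigma$ with this property has $\frac1m\sum_x\Prob_\sigma(B_x)\leq2\omega/p_0$. As $\Prob_\sigma(B_x)$ is constant on each class, we get $\Prob_\sigma(B_x)\leq5\omega/p_0$ for every $x$. Since some $B_x$ always occurs, Proposition \ref{prop:lll} forces $5\omega/p_0>10^{-4}$. This is \eqref{eq:goal}.

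\medskip
\textbf{Step 4: conclusion.} Choose $m_0\geq50$ such that $\varepsilon_m\leq10^{-5}p_0$ for all $m\geq m_0$. For such $m$, Proposition \ref{prop:clt} and \eqref{eq:goal} give $\Prob(x\in C(R))\geq10^{-5}p_0$ for every $x$. For $m<m_0$ we have $\E|C(R)|\geq1\geq m/m_0$. The theorem holds with $c=\min(10^{-5}p_0,1/m_0)$.
\end{proof}

The theorem also bounds the cost of repairing a rule that fails MM by adding winners. The repaired rule need not be anonymous or neutral.

\begin{corollary}\label{cor:ext}
Let $F$ be an SDR satisfying AN and NE, Condorcet-consistent or not. Let $F'$ satisfy MM, with $F(R)\subseteq F'(R)$ for all $R$. Then the size of $F'$ is at least $s(n,m)$, and so at least $cm$ when $n\geq5^m$.
\end{corollary}

\begin{proof}
Let $F^*(R)$ be the set of $x$ for which some profile $Q$ has $x\in F(Q)$ and $\ell(x,Q_i)\subseteq\ell(x,R_i)$ for all $i$. This is the minimal monotonic extension of $F$. It contains $F$ and satisfies AN, NE and MM. It is contained in $F'$ because $F'$ satisfies MM.
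\end{proof}

\section{Independence of the axioms}

Theorem \ref{thm:main} assumes three axioms and a nonempty winning set at every profile. Without any one of these four hypotheses, the size can stay bounded.

\paragraph{AN cannot be dropped:} The rule that selects the top alternative of voter $1$ satisfies NE and MM and has size $1$.

\paragraph{NE cannot be dropped:} Fix $a\in A$. Select $a$, together with the alternative that beats every other by a strict majority if there is one. This rule satisfies AN and MM and has at most two winners. For odd $n$, it contains the Condorcet-consistent SDR that falls back on $a$.

\paragraph{MM cannot be dropped:} The Borda rule satisfies AN and NE. For fixed $m$, the probability that two alternatives have equal scores tends to $0$ as $n\to\infty$. So its size tends to $1$.

\paragraph{Nonemptiness cannot be dropped:} Select the alternative that beats every other by a strict majority, and nothing if there is none. This map satisfies AN, NE and MM and has at most one winner. It corresponds to the restriction of profiles studied by \citet{YMNA2021}.

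\section{Fixed electorates and many alternatives}

When $m\geq n$, the quota rule selects the top alternative of every voter. We now show that, for fixed $n$ and large $m$, every rule of bounded size that satisfies the three axioms must do so with high probability. Here it is enough to examine one well-chosen profile.

\begin{proposition}\label{prop:dich}
Let $n\geq2$ and $\varepsilon>0$. There are $c'>0$ and $m_1$, depending only on $n$ and $\varepsilon$, such that for $m\geq m_1$ every SDR $C$ satisfying AN, NE and MM has at least one of the following properties:
\begin{enumerate}
\item for each voter, the top alternative of that voter belongs to $C(R)$ with probability at least $1-\varepsilon$;
\item $\E|C(R)|\geq c'\ln m$.
\end{enumerate}
\end{proposition}

\begin{proof}
Generate the random profile $R$ from independent uniform variables $t_i(y)\in[0,1]$, with voter $i$ preferring smaller values. Let $y^*$ be the top alternative of voter $1$, and let $V$ be the set of alternatives that all the other voters rank below $y^*$. The variables $t_i(y^*)$, $i\geq2$, are independent and uniform. Given them, $|V|$ is binomial with parameters $m-1$ and $\prod_{i\geq2}(1-t_i(y^*))$. This product is almost surely positive, and its law does not depend on $m$. So there is a $\delta>0$ such that $\Prob(|V|\geq\delta m)\geq1-\varepsilon$ for all large $m$.

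For an integer $K$, let $\Delta$ be the set of vectors $a$ of $n$ nonnegative integers with sum $K$. It has $M=\binom{K+n-1}{n-1}$ elements, and only $O(K^{n-2})$ of them have a coordinate smaller than $n-1$. Fix $K$ so that the latter make up a fraction at most $\delta/2$ of $\Delta$. For $m\geq M$, partition $A$ into blocks $A_a$, $a\in\Delta$, of sizes between $m/(2M)$ and $2m/M$. Let $Q$ be a profile in which each voter $i$ ranks all of $A_a$ above all of $A_{a'}$ whenever $a_i>a'_i$. One may think of $a$ as a division of $K$ units of money among the voters. Take $x\in C(Q)$, and let $A_a$ be its block.

\medskip
Case 1: at most one coordinate of $a$ is at least $n-1$. By AN we may renumber the voters so that $a_i<n-1$ for all $i\geq2$. The set $\Lambda=\bigcup_{i\geq2}\ell(x,Q_i)$ lies in blocks with a coordinate smaller than $n-1$, so $|\Lambda|\leq\delta m$. If $|V|\geq\delta m$, some relabeling $g$ has $gx=y^*$ and $g\Lambda\subseteq V$. Then $\ell(y^*,gQ_i)\subseteq\ell(y^*,R_i)$ for $i\geq2$. The same inclusion holds for $i=1$ because $y^*$ is first in $R_1$. By NE and MM, $y^*\in C(R)$. This gives the first property for voter $1$, and AN gives it for every voter.

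\medskip
Case 2: two coordinates of $a$, say $a_1$ and $a_2$, are at least $n-1$. For $j\in\{1,2\}$, let $a^j\in\Delta$ be obtained from $a$ by taking $n-1$ units from voter $j$ and giving one to each other voter. The points $a$, $a^1$ and $a^2$ are distinct. In $Q$, every voter other than $j$ ranks all of $A_{a^j}$ above $x$.

Fix $y\in A$, and let $U_i$ be the set of alternatives ranked above $y$ in $R_i$. Suppose that
\begin{equation}\label{eq:upper}
U_1\cap U_2=\emptyset\qquad\text{and}\qquad\Big|\bigcup_iU_i\Big|\leq\frac m{2M}.
\end{equation}
Choose a relabeling $g$ that sends $y$ to $x$, sends $U_1$ into $A_{a^2}$, and sends the rest of $\bigcup_iU_i$, which includes $U_2$, into $A_{a^1}$. For every $i$, each alternative above $x$ in $gR_i$ is then above $x$ in $Q_i$. By MM and NE, $y\in C(R)$.

It remains to bound the probability of \eqref{eq:upper}. Put $\alpha=1/(12nM)$ and $t_i=t_i(y)$. Condition on a value of $(t_i)$ in $[0,\alpha]^n$ with $t_1t_2\leq1/m$. The first condition in \eqref{eq:upper} then has probability $(1-t_1t_2)^{m-1}\geq1/e$. The expected size of $\bigcup_iU_i$ is at most $n\alpha m$, so the second condition fails with probability at most $1/6$ by Markov's inequality. Both therefore hold with probability more than $1/6$. For $m>\alpha^{-2}$, these values of $(t_i)$ have volume at least
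\[
\alpha^{n-2}\int_{1/(\alpha m)}^{\alpha}\frac{dt}{mt}=\frac{\alpha^{n-2}\ln(\alpha^2m)}m .
\]
Summing over $y$ gives $\E|C(R)|\geq\alpha^{n-2}\ln(\alpha^2m)/6$. For large $m$, this is the second property with $c'=\alpha^{n-2}/12$.
\end{proof}

\begin{theorem}\label{thm:fixed}
For every fixed $n\geq2$, $\displaystyle\lim_{m\to\infty}s(n,m)=n$.
\end{theorem}

\begin{proof}
\textbf{Upper bound:} Remark \ref{rem:quota} gives $s(n,m)\leq n$.

\textbf{Lower bound:} Fix $\varepsilon>0$ and apply Proposition \ref{prop:dich}. For large $m$, the second property gives a size greater than $n$. Suppose that the first property holds. The number of winners is at least the number of voters whose top alternative wins, minus the number of pairs of voters with the same top alternative. The size is therefore at least $n(1-\varepsilon)-\binom n2/m$. Let $m\to\infty$ and then $\varepsilon\to0$.
\end{proof}

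\begin{thebibliography}{99}

\bibitem[Amor\'os(2009)]{Amoros2009}
Amor\'os, P. 2009. Unequivocal majority and Maskin-monotonicity. {\em Social Choice and Welfare}, {\bf 33}, 521--532.

\bibitem[Anderson \& Darling(1952)]{AD1952}
Anderson, T.W., \& Darling, D.A. 1952. Asymptotic theory of certain ``goodness of fit'' criteria based on stochastic processes. {\em Annals of Mathematical Statistics}, {\bf 23}, 193--212.

\bibitem[Chertkov \& Chernyak(2006)]{CC2006}
Chertkov, M., \& Chernyak, V.Y. 2006. Loop series for discrete statistical models on graphs. {\em Journal of Statistical Mechanics}, P06009.

\bibitem[Erdem \& Sanver(2005)]{ES2005}
Erdem, O., \& Sanver, M.R. 2005. Minimal monotonic extensions of scoring rules. {\em Social Choice and Welfare}, {\bf 25}, 31--42.

\bibitem[Erd\H{o}s \& Lov\'asz(1975)]{EL1975}
Erd\H{o}s, P., \& Lov\'asz, L. 1975. Problems and results on 3-chromatic hypergraphs and some related questions. In {\em Infinite and Finite Sets}, North-Holland, 609--627.

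\bibitem[Finner(1992)]{Finner1992}
Finner, H. 1992. A generalization of H\"older's inequality and some probability inequalities. {\em Annals of Probability}, {\bf 20}, 1893--1901.

\bibitem[Fiorini(2004)]{Fiorini2004}
Fiorini, S. 2004. A short proof of a theorem of Falmagne. {\em Journal of Mathematical Psychology}, {\bf 48}, 80--82.

\bibitem[Friedgut et~al.(2011)]{FKKN2011}
Friedgut, E., Kalai, G., Keller, N., \& Nisan, N. 2011. A quantitative version of the Gibbard--Satterthwaite theorem for three alternatives. {\em SIAM Journal on Computing}, {\bf 40}, 934--952.

\bibitem[Healy \& Peress(2015)]{HP2015}
Healy, P.J., \& Peress, M. 2015. Preference domains and the monotonicity of Condorcet extensions. {\em Economics Letters}, {\bf 130}, 21--23.

\bibitem[Ianovski \& Kondratev(2020)]{IK2020}
Ianovski, E., \& Kondratev, A.Y. 2020. {\em Computing the proportional veto core}. arXiv:2003.09153, version of September 2020.

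\bibitem[Maskin(1999)]{Maskin1999}
Maskin, E. 1999. Nash equilibrium and welfare optimality. {\em Review of Economic Studies}, {\bf 66}, 23--38.

\bibitem[Mossel \& R\'acz(2015)]{MR2015}
Mossel, E., \& R\'acz, M.Z. 2015. A quantitative Gibbard--Satterthwaite theorem without neutrality. {\em Combinatorica}, {\bf 35}, 317--387.

\bibitem[Moulin(1981)]{Moulin1981}
Moulin, H. 1981. The proportional veto principle. {\em Review of Economic Studies}, {\bf 48}, 407--416.

\bibitem[Muller \& Satterthwaite(1977)]{MS1977}
Muller, E., \& Satterthwaite, M.A. 1977. The equivalence of strong positive association and strategy-proofness. {\em Journal of Economic Theory}, {\bf 14}, 412--418.

\bibitem[Sen(1995)]{Sen1995}
Sen, Arunava. 1995. The implementation of social choice functions via social choice correspondences: a general formulation and a limit result. {\em Social Choice and Welfare}, {\bf 12}, 277--292.

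\bibitem[Yonta Mekuko et~al.(2021)]{YMNA2021}
Yonta Mekuko, A., Moyouwou, I., N\'u\~nez, M., \& Andjiga, N.G. 2021. {\em An axiomatic derivation of Condorcet-consistent social decision rules}. arXiv preprint.

\bibitem[Zhai(2018)]{Zhai2018}
Zhai, A. 2018. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. {\em Probability Theory and Related Fields}, {\bf 170}, 821--845.

\end{thebibliography}

\end{document}
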